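# Value First, Policy Later: Estimating the Optimal Value of a Linear Contextual Bandit at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal value of a linear contextual bandit can sometimes be estimated long before a good policy can be learned. For sub-Gaussian contexts in dimension $d$ with known moments, Lee, Kong, Pacchiano, Muthukumar and Brunskill showed that $2^{O(1/\epsilon)}\sqrt d$ rewards suffice for accuracy $\epsilon$. They conjectured that the exponential factor is necessary. We disprove this conjecture. For every fixed number $K\ge2$ of actions, the sample complexity is $\Theta(\sqrt d/\epsilon^2)$, and our upper bound grows only as $K^{3/2}\log^2K$ when $K\le d$. Knowledge of the context distribution can be replaced by $O(d\log K/\epsilon^2)$ unlabeled contexts, and $d^{1-O(\epsilon)}$ contexts are then necessary. An exponential dependence on $1/\epsilon$ does hold for learners that access the unlabeled contexts through statistical queries.

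## 1 Introduction

Personalized decision rules are expensive to learn, because every reward comes from an experiment. Before running many experiments, one would like to know how much the best rule could achieve. In a contextual bandit this quantity is the optimal value $V^*$. An early estimate of it shows whether the features and actions are adequate, and whether a policy already in use leaves room for improvement.

When mean rewards are linear in $d$ features, standard guarantees for learning an $\epsilon$-optimal policy require about $d/\epsilon^2$ rounds. Kong, Valiant and Brunskill [15] found that $V^*$ can be estimated much sooner. For Gaussian contexts with known covariance and a separate parameter for each of $K$ actions, $\tilde O(K\sqrt d/\epsilon^2)$ rounds suffice. Their method is specific to Gaussian contexts, for which $V^*$ is determined by the first two moments of the mean rewards.

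Lee et al. [17] considered general sub-Gaussian contexts with known moments. They approximate the maximum by a polynomial and estimate each monomial, using
$$\tilde O\!\left(\Big(\frac{C_K}{K\epsilon}\Big)^{K}\,2^{C_K/\epsilon}\,\frac{K\sqrt d}{\epsilon^5}\right)$$
rounds, where $C_K$ depends only on $K$. This improves on $d/\epsilon^2$ only when $d$ is exponential in $1/\epsilon$. They conjectured that the exponential dependence cannot be removed at this level of generality, and posed it as an open problem [17, Section 3.2].

There are good reasons to expect such a barrier. Polynomials that approximate $|u|$ well have exponentially large coefficients. Moreover, with two actions, $V^*$ is essentially an $L_1$ norm of the unknown parameter. In the classical models, estimating such a norm is only logarithmically easier than estimating the whole signal [4, 18]. We show that the barrier nevertheless disappears for sub-Gaussian contexts.

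**Our Contributions:**

**(1) The Minimax Rate:** For every known, well-conditioned sub-Gaussian context distribution, we estimate $V^*$ to accuracy $\epsilon$ from
$$O\big(K^{3/2}\log^2K\cdot\sqrt{d+K}/\epsilon^2\big)$$
rounds of uniform exploration (Theorem 1). This removes the exponential dependence on both $1/\epsilon$ and $K$. For fixed $K$ it matches the Gaussian lower bound up to a constant.

The proof rests on two observations. First, if all monomials are estimated from one Poisson-sized sample, the variance depends on the derivatives of the target at the true parameter, so large coefficients are allowed to cancel. Second, the norms of these derivatives involve only inner products between *independent* contexts. Such inner products have size $\sqrt d$, although a single context can have squared norm of order $d$.

**(2) Unknown Context Distributions:** The same number of rewards suffices when the learner has only $O(d\log K/\epsilon^2)$ unlabeled contexts in place of the distribution (Theorem 2). No moments need to be known.

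**(3) Limits on Contexts and Computation:** If the distribution is unknown, any learner must see $d^{1-O(\epsilon)}$ contexts, even when the features of each action are exactly standard Gaussian. Statistical queries can replace these contexts only if their tolerance is $d^{-\Omega(1/\epsilon)}$ or their number is $\exp(d^{\Omega(1)})$ (Theorem 3). Our upper bounds are information-theoretic, as is that of [17]. Theorem 3 is evidence that they cannot be made computationally efficient in general.

**Other Related Work:** Sample complexity of order $\sqrt d$ is known for estimating explained variance in linear regression [8, 14]. Such estimators are used for bandit model selection in [9]. Lee et al. [17] also estimate an upper bound on $V^*$ from $\tilde O(\sqrt d/\epsilon^2)$ rounds, but that bound can exceed $V^*$ by a factor of order $\sqrt{\log K}$.

Several of our tools are established. Products of independent noisy copies of a vector were used to estimate nonlinear functions of inner products in [5, 21], and the estimator of [17] is a combination of such products. Poisson product estimators appear in Monte Carlo methods [2]. Our variance identity is a case of the Fock space isometry for Poisson processes [16]. Smooth functionals of a high-dimensional mean are studied in [10, 13], and band-limited smoothing is used in [6, 18]. The lower bound of Theorem 3 builds on the hidden-direction method of [7].

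## 2 Preliminaries

**Some notations:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|W\|_{L^q}=(\mathbb E|W|^q)^{1/q}$. The tensor of $k$-th derivatives of $F$ is $D^kF$. For a tensor, $\|\cdot\|_1$ and $\|\cdot\|_F$ are the $\ell_1$ and $\ell_2$ norms of its entries. Logarithms are natural. The letter $C$ and the notation $O(\cdot)$ hide constants that depend only on the parameters $\tau,\rho$ below. All proofs are in the appendix.

### 2.1 Linear Contextual Bandits

We identify a context with a matrix $\Phi\in\mathbb R^{K\times d}$ whose rows $\phi_1,\dots,\phi_K$ are the features of the $K\ge2$ actions. In each round, an independent copy of $(\Phi,Y_1,\dots,Y_K)$ is drawn, where $\Phi\sim P$ and
$$\mathbb E[Y_a\mid\Phi]=\langle\theta,\phi_a\rangle,\qquad \operatorname{Var}(Y_a\mid\Phi)\le1,\qquad\|\theta\|\le1 .$$
The learner sees $\Phi$, chooses an action $a$, and observes $Y_a$. It does not know $\theta$ or the noise distribution. Define
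$$V_P(w)=\mathbb E_{\Phi\sim P}\max_a\langle w,\phi_a\rangle .$$
The optimal value is $V^*=V_P(\theta)$.

**Definition 1.** The distribution $P$ is *$\tau$-sub-Gaussian* if $\|\langle u,\phi_a\rangle\|_{L^q}\le\tau\sqrt q$ for all $a$, all unit vectors $u$ and all $q\ge1$. It is *$(\tau,\rho)$-regular* if, in addition, $\Sigma:=\frac1K\sum_a\mathbb E\,\phi_a\phi_a^\top\succeq\rho I$.

The features of different actions may be arbitrarily dependent. After rewards are rescaled by a constant, this model contains the setting of the conjecture in [17]. We do not need the boundedness or fourth-moment assumptions made there.

**Lemma 1.** *Let $\Phi,\Phi'$ be independent draws from a $\tau$-sub-Gaussian distribution. For $k\ge1$ and $q=k+\log K$,*
$$\Big\|\max_a|\langle w,\phi_a\rangle|\Big\|_{L^k}\le C\sqrt q\,\|w\|,\qquad \Big\|\max_{a,b}|\langle\phi_a,\phi_b'\rangle|\Big\|_{L^k}\le C\sqrt{q(d+q)}.$$

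One round of uniform exploration gives a noisy copy of the parameter. We allow an inexact covariance matrix for later use.

**Lemma 2.** *Let $P$ be $(\tau,\rho)$-regular, let $\tilde\Sigma\succeq\frac\rho2I$, and let $a$ be a uniformly random action. Then $Z=Y_a\tilde\Sigma^{-1}\phi_a$ satisfies*
$$\mathbb EZ=\tilde\Sigma^{-1}\Sigma\theta,\qquad \mathbb EZZ^\top\preceq s^2I,\qquad s^2:=4(16\tau^4+2\tau^2)/\rho^2 .$$

## 3 Estimating the Optimal Value via Band-limited Smoothing

### 3.1 Known Context Distribution

We replace the maximum by a smooth function and estimate the whole Taylor series of the resulting value function. For $\epsilon\in(0,1]$, set
$$J=\lceil\log K\rceil+1,\qquad h=\epsilon/12,\qquad t=2J/h .$$
Let $\zeta_1,\dots,\zeta_K$ be independent, each with density proportional to $(\sin z/z)^{2J}$. Define
$$g(u)=\frac1t\log\sum_{a=1}^Ke^{tu_a},\qquad f(u)=\mathbb E\,g(u+h\zeta).$$
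The soft maximum controls derivatives of order below $K$. The band-limited noise controls all higher orders, which is what makes the series converge.

**Lemma 3.** *For all $u\in\mathbb R^K$ and $k\ge1$,*
$$|f(u)-\max_au_a|\le\epsilon/2,\qquad\|D^kf(u)\|_1\le\min(k,K)^k\,t^{k-1}.$$

Put $F_P(w)=\mathbb E_Pf(\Phi w)$, so that $|F_P-V_P|\le\epsilon/2$ everywhere. Averaging over contexts produces the factor $\sqrt d$ in the next bound.

**Lemma 4.** *There is a constant $C_1$, depending only on $\tau$, such that for every $\tau$-sub-Gaussian $P$, every $w\in\mathbb R^d$ and every $k\ge1$,*
$$\|D^kF_P(w)\|_F^2\le t^{-2}\,k!\,\Lambda^k,\qquad\Lambda:=C_1t^2K^{3/2}\sqrt{d+K}.$$

Any function whose derivatives grow in this way can be estimated from $O(\Lambda)$ noisy copies of its argument.

**Lemma 5.** *Let $F:\mathbb R^d\to\mathbb R$ be smooth, with $\|D^kF(w)\|_F^2\le A^2k!\Lambda^k$ for all $w$ and all $k\ge1$. Let $Z_1,Z_2,\dots$ be i.i.d. with mean $\mu$ and $\mathbb EZZ^\top\preceq s^2I$. Let $\nu\sim\mathrm{Poisson}(m)$ be independent of them, where $m\ge4s^2\Lambda$. Then*
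$$T_F:=\sum_{S\subseteq\{1,\dots,\nu\}}m^{-|S|}\Big\langle D^{|S|}F(0),\bigotimes_{j\in S}Z_j\Big\rangle\tag{1}$$
*satisfies $\mathbb E(T_F-F(\mu))^2\le A^2/2$. The empty set contributes $F(0)$ to the sum.*

> **Algorithm 1: Value Estimation**
>
> **Input:** accuracy $\epsilon$, a $\tau$-sub-Gaussian distribution $\tilde P$, a matrix $\tilde\Sigma\succeq\frac\rho2I$.
>
> 1. Set $m=\max(100,4s^2\Lambda)$ and draw $\nu\sim\mathrm{Poisson}(m)$. If $\nu>2m$, output $0$.
> 2. Play uniformly random actions for $\nu$ rounds, and form $Z_1,\dots,Z_\nu$ as in Lemma 2.
> 3. Output $T_F$ from (1), with $F=F_{\tilde P}$.

The algorithm uses $\tilde P$ only through joint moments of the features, of order at most $2m$. Its guarantee does not require $\tilde P$ to be the true distribution.

**Lemma 6.** *If $P$ is $(\tau,\rho)$-regular, then with probability at least $0.98$ the output of Algorithm 1 is within $\epsilon$ of $V_{\tilde P}(\tilde\Sigma^{-1}\Sigma\theta)$.*

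Taking $\tilde P=P$ and $\tilde\Sigma=\Sigma$ gives the main result.

**Theorem 1.** *Let $P$ be known and $(\tau,\rho)$-regular, and let $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$. The median of $O(\log\frac1\delta)$ runs of Algorithm 1 is within $\epsilon$ of $V^*$ with probability at least $1-\delta$. The total number of rounds is*
$$O\!\left(\frac{K^{3/2}\log^2K\,\sqrt{d+K}}{\epsilon^2}\,\log\frac1\delta\right).\tag{2}$$

### 3.2 Unknown Context Distribution

Now suppose the learner knows only $\tau$ and $\rho$, and holds $N$ independent unlabeled contexts. Their empirical distribution $P_N$ cannot simply be used as $\tilde P$. It can have atoms of mass $1/N$ and norm $\sqrt d$, and is then far from sub-Gaussian. We instead use any sub-Gaussian distribution with nearly the same value function. Its moments need not be close to those of $P$.

Let $\|\cdot\|_\infty$ be the supremum norm on the unit ball. The space of continuous functions on the ball is separable. We can therefore fix a sequence of $\tau$-sub-Gaussian distributions whose value functions are dense among those of all $\tau$-sub-Gaussian distributions.

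> **Algorithm 2: Value Estimation with Unlabeled Contexts**
>
> **Input:** accuracy $\epsilon$ and $N$ unlabeled contexts.
>
> 1. Set $\tilde\Sigma=\frac1K\sum_a\mathbb E_{P_N}\phi_a\phi_a^\top$.
> 2. Let $\tilde P$ be the first distribution in the sequence with $\|V_{\tilde P}-V_{P_N}\|_\infty\le\epsilon/4$.
> 3. If there is none, or if $\tilde\Sigma\not\succeq\frac\rho2I$, output $0$. Otherwise run Algorithm 1 on $(\epsilon/2,\tilde P,\tilde\Sigma)$.

**Theorem 2.** *Let $P$ be unknown and $(\tau,\rho)$-regular, and let $\epsilon,\delta$ be as in Theorem 1. The median of $O(\log\frac1\delta)$ independent runs of Algorithm 2 is within $\epsilon$ of $V^*$ with probability at least $1-\delta$. The number of rounds is (2), and the number of unlabeled contexts is $O\big(\frac{d\log K}{\epsilon^2}\log\frac1\delta\big)$.*

### 3.3 Example: Auditing a Deployed Policy

Let $\pi$ be a given policy with expected reward $V^\pi$. By Lemma 1, its reward has variance $O(\log K)$. Playing it for $O(\log K/\epsilon^2)$ rounds therefore estimates $V^\pi$ to accuracy $\epsilon$ with constant confidence. Together with Theorem 1 or 2, this estimates the suboptimality $V^*-V^\pi$ from $O(\sqrt d/\epsilon^2)$ rewards for fixed $K$. One can thus measure how much a policy loses without finding a better one.

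## 4 Lower Bounds

### 4.1 Number of Rewards

The following bound is known in essence [11, 15]. We include its short proof so that the upper and lower bounds refer to the same model.

**Proposition 1.** *Let $K\ge2$ and $\epsilon\le1/5$. There is a known $(1,1)$-regular distribution $P$ for which every learner, adaptive or not, needs at least $\sqrt d/(180\epsilon^2)$ rounds to estimate $V^*$ within $\epsilon$ with probability $2/3$.*

Hence, for fixed $K$, $\tau\ge1$ and $\rho\le1$, the minimax sample complexity is $\Theta(\sqrt d/\epsilon^2)$.

### 4.2 Number of Contexts and Statistical Queries

A *statistical query* [12] with tolerance $\gamma$ is a function $H$ from contexts to $[-1,1]$. It is answered by any number within $\gamma$ of $\mathbb E_PH$, and the learner must succeed for all valid answers.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix $\alpha\in(0,1)$ and $0<\epsilon\le c\alpha$, let $K=2$, and let $d$ be sufficiently large. Suppose an adaptive learner*

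- *sees at most $d^{1-\alpha}$ contexts in total, with or without rewards, and*
- *makes at most $\exp(d^{1-\alpha})$ statistical queries, with tolerance $d^{-c\alpha/\epsilon}$.*

*Then on some $(1,1)$-regular instance, it estimates $V^*$ within $\epsilon$ with probability less than $2/3$. In this instance the noise is standard Gaussian, and $\phi_1,\phi_2$ are uncorrelated, each with distribution $\mathcal N(0,I_d)$.*

With no queries and $\alpha=\epsilon/c$, the theorem shows that $d^{1-O(\epsilon)}$ contexts are necessary. With $\alpha=1/4$, it shows that a statistical query learner using $O(\sqrt d/\epsilon^2)$ rounds needs tolerance $d^{-\Omega(1/\epsilon)}$ or more than $\exp(d^{3/4})$ queries.

The hard instances alter only the dependence between the two actions, of which the learner can play just one per context. The dependence is built from the following function.

**Lemma 7.** *Let $G_1,G_2$ be independent standard Gaussians. For every integer $k\ge1$ there is a function $\psi:\mathbb R\to[-1,1]$ such that $\mathbb E[\psi(G_1)p(G_1)]=0$ for all polynomials $p$ of degree at most $k$, and*
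$$\mathbb E\big[\psi(G_1)\psi(G_2)\max(G_1,G_2)\big]\le-\frac{c_1}{k},\qquad c_1=\frac1{2048\pi}.$$

## 5 Conclusions

For a fixed number of actions, estimating the optimal value under known, well-conditioned sub-Gaussian contexts costs no more than under Gaussian contexts: the minimax number of rewards is $\Theta(\sqrt d/\epsilon^2)$. A number of unlabeled contexts linear in $d$ can replace knowledge of their distribution. The exponential cost in $1/\epsilon$ reappears when these contexts are accessed through statistical queries.

We have not determined the optimal dependence on $K$. In particular, it is open whether a polylogarithmic dependence is compatible with the rate $\sqrt d/\epsilon^2$.

## A Appendix

### A.1 Omitted Proofs in Section 2

**Proof of Lemma 1.** For random variables $W_1,\dots,W_M$ and $p=k+\log M$,
$$\big\|\max_i|W_i|\big\|_{L^k}\le M^{1/p}\max_i\|W_i\|_{L^p}\le e\max_i\|W_i\|_{L^p}.\tag{3}$$
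Taking $M=K$ gives the first claim.

The unit sphere has a $\frac12$-net of size at most $5^d$, and $\|\phi_b'\|$ is at most twice the maximum of $|\langle u,\phi_b'\rangle|$ over the net. By (3), the $L^p$ norm of $\|\phi_b'\|$ is at most $C\sqrt{p+d}$ for every $p\ge1$. Conditioning on $\Phi'$ gives $\|\langle\phi_a,\phi_b'\rangle\|_{L^p}\le C\sqrt{p(p+d)}$. Now apply (3) with $M=K^2$. ∎

**Proof of Lemma 2.** The formula for the mean follows from $\mathbb E[Y_a\phi_a]=\Sigma\theta$. For a unit vector $u$, let $w=\tilde\Sigma^{-1}u$, so that $\|w\|\le2/\rho$. By Cauchy–Schwarz,
$$\mathbb E\langle u,Z\rangle^2\le\mathbb E\big[(\langle\theta,\phi_a\rangle^2+1)\langle w,\phi_a\rangle^2\big]\le(16\tau^4+2\tau^2)\|w\|^2\le s^2.\qquad∎$$

### A.2 Omitted Proofs in Section 3

**Proof of Lemma 3.** *Approximation.* Since $\sin z/z\ge\sin1$ on $[-1,1]$, we have $\int(\sin z/z)^{2J}dz\ge2(\sin1)^{2J}$. Using $J\ge2$ and $(2\sin1)^2>e$,
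$$\mathbb E(|\zeta_a|-2)_+\le(\sin1)^{-2J}\int_2^\infty z^{1-2J}dz\le2(2\sin1)^{-2J}\le2e^{-J}\le\frac1K.$$
Hence $\mathbb E\max_a|\zeta_a|\le3$. The function $g$ is $1$-Lipschitz in the maximum norm and is within $(\log K)/t$ of the maximum. The total error is at most $3h+(\log K)/t\le\epsilon/4+\epsilon/24$.

*First derivative bound.* Fix $u$, and let $X$ equal the $a$-th standard basis vector with probability proportional to $e^{tu_a}$. Then $g(u+z)-g(u)=t^{-1}\log\mathbb Ee^{t\langle z,X\rangle}$. The moment–cumulant formula gives
$$D^kg(u)=t^{k-1}\sum_{\mathcal B}(-1)^{|\mathcal B|-1}(|\mathcal B|-1)!\bigotimes_{B\in\mathcal B}\mathbb E X^{\otimes B},$$
where $\mathcal B$ ranges over partitions of $\{1,\dots,k\}$. Each tensor product has nonnegative entries summing to one. The sum $\sum_{\mathcal B}|\mathcal B|!$ counts ordered partitions, so it is at most $k^k$. Thus $\|D^kg\|_1\le k^kt^{k-1}$. Averaging over $\zeta$ gives the same bound for $f$.

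*Second derivative bound.* Bernstein's inequality [3, Chapter 11] states that an entire function $\kappa$ of exponential type $t$ that is integrable on $\mathbb R$ satisfies $\int|\kappa'|\le t\int|\kappa|$. The density $\kappa$ of $h\zeta_a$ has type $2J/h=t$, so $\int|\kappa^{(j)}|\le t^j$ for all $j$. We have
$$\partial_{a_1}\cdots\partial_{a_k}f=(\partial_{a_1}g)*\big(\partial_{a_2}\cdots\partial_{a_k}\kappa^{\otimes K}\big),\qquad|\partial_{a_1}g|\le1 .$$
Each of the $K^k$ entries of $D^kf$ is therefore at most $t^{k-1}$ in absolute value. ∎

**Proof of Lemma 4.** For $\mathbf a=(a_1,\dots,a_k)$, write $\partial_{\mathbf a}=\partial_{a_1}\cdots\partial_{a_k}$. The derivatives of $f$ are bounded and $\Phi$ has all moments, so
$$D^kF_P(w)=\mathbb E\sum_{\mathbf a}\partial_{\mathbf a}f(\Phi w)\;\phi_{a_1}\otimes\cdots\otimes\phi_{a_k}.$$
Let $\Phi'$ be an independent copy of $\Phi$, and let $q=k+\log K$. Lemmas 3 and 1 give
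$$\begin{aligned}\|D^kF_P(w)\|_F^2&=\mathbb E\sum_{\mathbf a,\mathbf b}\partial_{\mathbf a}f(\Phi w)\,\partial_{\mathbf b}f(\Phi'w)\prod_{i=1}^k\langle\phi_{a_i},\phi'_{b_i}\rangle\\&\le t^{2k-2}\min(k,K)^{2k}\;\mathbb E\max_{a,b}|\langle\phi_a,\phi_b'\rangle|^k\\&\le t^{-2}\Big(Ct^2\min(k,K)^2\sqrt{q(d+q)}\Big)^k.\end{aligned}$$
Since $k!\ge(k/e)^k$, it suffices to show that
$$\frac{\min(k,K)^2\sqrt{q(d+q)}}{k}\le2K^{3/2}\sqrt{d+K}.$$
If $k\le K$, then $q\le2K$ and the left side is at most $K\sqrt{2K(d+2K)}$. If $k>K$, then $q\le2k$ and it is at most $2K^2\sqrt{d/k+1}$. Both expressions are at most the right side. ∎

**Proof of Lemma 5.** *Polynomials.* Let $Q=\mathbb EZZ^\top$. For $x\in\mathbb R^d$, define $E_x=\prod_{j\le\nu}(1+\langle x,Z_j\rangle/m)$. The identity $\mathbb Ez^\nu=e^{m(z-1)}$ gives
$$\mathbb EE_x=e^{\langle x,\mu\rangle},\qquad\mathbb E[E_xE_y]=e^{\langle x+y,\mu\rangle}\sum_{k\ge0}\frac{\langle x^{\otimes k},Q^{\otimes k}y^{\otimes k}\rangle}{k!\,m^k}.\tag{4}$$
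For every $R>0$ we have $\mathbb E\prod_{j\le\nu}(1+R\|Z_j\|)^2<\infty$. The expectations in (4) may therefore be taken coefficient by coefficient in $x$ and $y$.

For a polynomial $p$,
$$p(\nabla_x)\big[x^{\otimes k}e^{\langle x,w\rangle}\big]_{x=0}=D^kp(w).$$
With $w=0$, this shows that $p(\nabla_x)E_x|_{x=0}=T_p$. Apply $p(\nabla_x)$ to the first identity in (4), and $p(\nabla_x)p(\nabla_y)$ to the second, at the origin. We obtain $\mathbb ET_p=p(\mu)$ and
$$\operatorname{Var}T_p=\sum_{k\ge1}\frac{\langle D^kp(\mu),Q^{\otimes k}D^kp(\mu)\rangle}{k!\,m^k}\le\sum_{k\ge1}\frac{s^{2k}\|D^kp(\mu)\|_F^2}{k!\,m^k}.\tag{5}$$

*Passing to the limit.* Let $p_L$ be the Taylor polynomial of $F$ at $0$ of degree $L$. For fixed $k\ge0$, Taylor's theorem gives
$$\|D^kp_L(\mu)-D^kF(\mu)\|_F\le\frac{A\sqrt{(L+1)!\,\Lambda^{L+1}}\;\|\mu\|^{L+1-k}}{(L+1-k)!}\longrightarrow0\quad(L\to\infty).$$
Since $(k+j)!\le2^{k+j}k!\,j!$, for all $L$ and all $k\ge1$ we also have
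$$\|D^kp_L(\mu)\|_F\le\sum_{j\ge0}\frac{\|D^{k+j}F(0)\|_F\|\mu\|^j}{j!}\le A\sqrt{k!\,(2\Lambda)^k}\sum_{j\ge0}\frac{(\sqrt{2\Lambda}\,\|\mu\|)^j}{\sqrt{j!}}.$$
The last sum is finite and does not depend on $k$ or $L$. Because $2s^2\Lambda/m\le1/2$, dominated convergence applies to the right side of (5) with $p=p_L$.

Finally, $T_{p_L}=T_F$ as soon as $L\ge\nu$. Fatou's lemma yields
$$\mathbb E(T_F-F(\mu))^2\le\sum_{k\ge1}\frac{s^{2k}\|D^kF(\mu)\|_F^2}{k!\,m^k}\le A^2\sum_{k\ge1}4^{-k}\le\frac{A^2}2.\qquad∎$$

**Proof of Lemma 6.** Put $\mu=\tilde\Sigma^{-1}\Sigma\theta$ and $F=F_{\tilde P}$. By Lemmas 2 and 4, Lemma 5 applies with $A=1/t\le\epsilon/48$. Hence
$$\Pr\big(|T_F-F(\mu)|>\epsilon/2\big)\le2/48^2<0.01.$$
Chebyshev's inequality gives $\Pr(\nu>2m)\le1/m\le0.01$. Lemma 3 gives $|F(\mu)-V_{\tilde P}(\mu)|\le\epsilon/2$. ∎

**Proof of Theorem 1.** By Lemma 6, each run is within $\epsilon$ of $V_P(\theta)$ with probability at least $0.98$. Each run uses at most $2m=O(\Lambda)$ rounds, and $t=O(\log K/\epsilon)$. Hoeffding's inequality gives the claim for the median. ∎

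**Proof of Theorem 2.** By Lemma 1, the variable $\max_a\langle w,\phi_a\rangle-\max_a\langle w',\phi_a\rangle$ has sub-Gaussian norm at most $C\sqrt{\log K}\,\|w-w'\|$. The value function of every $\tau$-sub-Gaussian distribution is therefore $C\sqrt{\log K}$-Lipschitz.

For the same reason, the centered process $\sqrt N(V_{P_N}-V_P)$ has sub-Gaussian increments with constant $C\sqrt{\log K}$. It vanishes at $0$, and the unit ball has covering numbers at most $(3/r)^d$ for $r\le1$. Dudley's inequality [20, Section 8.1] gives
$$\mathbb E\|V_{P_N}-V_P\|_\infty\le C\sqrt{d\log K/N}.$$
The standard bound for sub-Gaussian second-moment matrices [19, Remark 5.40], applied to each action, gives
$$\mathbb E\|\tilde\Sigma-\Sigma\|\le C\big(\sqrt{d/N}+d/N\big).$$

Fix a small constant $c'>0$, and take $N=\lceil C'd\log K/\epsilon^2\rceil$ with $C'$ large. By Markov's inequality, with probability at least $0.95$,
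$$\|V_{P_N}-V_P\|_\infty\le\epsilon/8,\qquad\|\tilde\Sigma-\Sigma\|\le c'\epsilon/\sqrt{\log K}\le\rho/2.$$
Condition on unlabeled contexts for which this holds. Then $\tilde\Sigma\succeq\frac\rho2I$. By density, $\tilde P$ exists, and $|V_{\tilde P}(\theta)-V^*|\le3\epsilon/8$.

The vector $\mu=\tilde\Sigma^{-1}\Sigma\theta$ satisfies $\|\mu-\theta\|\le\frac2\rho\|\tilde\Sigma-\Sigma\|$. For $c'$ small enough, it follows that $|V_{\tilde P}(\mu)-V_{\tilde P}(\theta)|\le\epsilon/8$. The bandit rounds are independent of the unlabeled contexts. By Lemma 6, the output is within $\epsilon/2$ of $V_{\tilde P}(\mu)$ with probability at least $0.98$.

The three errors sum to $\epsilon$, so each run succeeds with probability at least $0.9$. Taking the median completes the proof. ∎

### A.3 Omitted Proofs in Section 4

**Proof of Proposition 1.** Let $\phi_a=(-1)^ax$ with $x\sim\mathcal N(0,I_d)$, and let the noise be $\mathcal N(0,1-\|\theta\|^2)$. Up to a known sign, every action yields the same observation $(x,\langle\theta,x\rangle+\text{noise})$, so adaptivity does not help.

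We have $V^*=\sqrt{2/\pi}\,\|\theta\|$. An $\epsilon$-accurate learner therefore distinguishes $\theta=0$ from $\theta$ uniform on $\{\pm3\epsilon/\sqrt d\}^d$. This requires total variation distance at least $1/3$.

One observation is a centered Gaussian in $\mathbb R^{d+1}$ with covariance $I+B_\theta$, where $B_\theta=\theta e_{d+1}^\top+e_{d+1}\theta^\top$. Under $\theta=0$, the product of the likelihood ratios for $\theta$ and $\theta'$ has mean
$$\det(I-B_\theta B_{\theta'})^{-1/2}=(1-\langle\theta,\theta'\rangle)^{-1}.$$
Let $W$ be $d^{-1/2}$ times a sum of $d$ independent signs, and let $b=18n\epsilon^2/\sqrt d$. Since $|\langle\theta,\theta'\rangle|\le1/2$, the $\chi^2$ divergence after $n$ rounds is
$$\mathbb E(1-\langle\theta,\theta'\rangle)^{-n}-1\le\mathbb Ee^{b|W|}-1\le b\,\mathbb E\big[|W|e^{b|W|}\big]\le\sqrt2\,b\,e^{b^2}.$$
If $n\le\sqrt d/(180\epsilon^2)$, then $b\le0.1$ and the divergence is below $0.15$. The total variation distance is then below $0.2$. ∎

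**Proof of Lemma 7.** Let $\lambda=4\sqrt k$ and $\omega_j=j\lambda/(2k)$ for $0\le j\le k$. Let $l_0,\dots,l_k$ be the Lagrange basis polynomials for these nodes. Then
$$\sum_j|l_j(\lambda)|\le\sum_j\frac{(2k)^k}{j!\,(k-j)!}\le(4e)^k.$$
Put $b_j=l_j(\lambda)e^{(\omega_j^2-\lambda^2)/2}$. Since $\omega_j\le\lambda/2$, we have $\sum_j|b_j|\le(4e)^ke^{-6k}\le0.03$. Define
$$\psi(u)=\tfrac12\Big(\cos\lambda u-\sum_jb_j\cos\omega_ju\Big),$$
so that $|\psi|\le1$.

The Hermite polynomials satisfy $\mathbb E[\mathrm{He}_r(G_1)e^{i\omega G_1}]=(i\omega)^re^{-\omega^2/2}$. For $r\le k$, interpolation gives $\lambda^re^{-\lambda^2/2}=\sum_jb_j\omega_j^re^{-\omega_j^2/2}$. Taking real parts proves the orthogonality claim.

Since $\psi$ is even, $R(\omega)=\mathbb E[\psi(G_1)e^{i\omega G_1}]$ is real. For $\omega\in[\lambda-1,\lambda]$,
$$R(\omega)\ge\tfrac12\big(\tfrac12e^{-1/2}-0.03\big)\ge\tfrac18.$$
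Now use $\max(x,y)=\frac12(x+y+|x-y|)$, the identity $|z|=\frac1\pi\int_{\mathbb R}\frac{1-\cos\omega z}{\omega^2}d\omega$, and $\mathbb E\psi(G_1)=0$. By Fubini's theorem,
$$\mathbb E\big[\psi(G_1)\psi(G_2)\max(G_1,G_2)\big]=-\frac1{2\pi}\int_{\mathbb R}\frac{R(\omega)^2}{\omega^2}d\omega\le-\frac1{128\pi\lambda^2}=-\frac{c_1}k.\qquad∎$$

**Proof of Theorem 3.** Set
$$k=\lfloor c_1/(3\epsilon)\rfloor,\qquad M=\lceil d^{1-\alpha}\rceil,\qquad\beta=d^{-\alpha/4},\qquad p_0=2e^{-d\beta^2/2}.$$
For $c$ small enough we have $k\ge16/\alpha$, and for large $d$ the tolerance is at least $2\beta^{k+1}$. Note also that $d\beta^2/M\to\infty$. We may assume that the learner plays exactly $M$ rounds, since an unlabeled context is a round whose reward is ignored.

*Step 1: the instances.* Let $v$ be uniform on the unit sphere, and write $\psi_v(x)=\psi(\langle v,x\rangle)$. Under $P_0$, the features $\phi_1,\phi_2$ are independent standard Gaussians. Let $P_v$ have density $1+\psi_v(\phi_1)\psi_v(\phi_2)$ with respect to $P_0$. By Lemma 7, under $P_v$ each $\phi_a$ is still standard Gaussian, and the two are uncorrelated.

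In the *null* model the contexts follow $P_0$, and in the *planted* model they follow $P_v$. In both, $\theta=v$ and the noise variables are independent standard Gaussians. The two optimal values do not depend on $v$, and they differ by at least $c_1/k\ge3\epsilon$. It suffices to show that the learner's outputs in the two models are at total variation distance $o(1)$.

For unit vectors $v,v'$ and $x\sim\mathcal N(0,I_d)$, the Hermite expansion of $\psi$ gives
$$|\mathbb E\,\psi_v(x)\psi_{v'}(x)|\le|\langle v,v'\rangle|^{k+1}.\tag{6}$$
For fixed $v'$, the set $\{v:|\langle v,v'\rangle|>\beta\}$ has uniform measure at most $p_0$ [1, Lemma 2.2].

*Step 2: the data reveal little about $v$.* Call $(\phi_1,\phi_2,Y_1,Y_2)$ a *full record*. Let $\mathbb Q$ be the law under which its four entries are independent, with $\phi_a\sim\mathcal N(0,I_d)$ and $Y_a\sim\mathcal N(0,2)$.

In the null model, $(\phi_a,Y_a)$ has a density $\ell_v$ with respect to $\mathbb Q$. The squared correlation of $\langle v,\phi_a\rangle$ and $Y_a$ is $1/2$, so $\mathbb E_{\mathbb Q}\ell_v^2=2$. In either model, the density of a full record is at most $2\ell_v(\phi_1,Y_1)\ell_v(\phi_2,Y_2)$, and so has second moment at most $16$.

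Let $\mathcal D$ consist of at most $M$ full records, independent given $v$, each from either model. Let $B$ be a subset of the sphere chosen from $\mathcal D$ and independent randomness, always of uniform measure at most $p$. Changing measure to $\mathbb Q$ and applying Cauchy–Schwarz gives
$$\Pr(v\in B)\le4^M\sqrt p.\tag{7}$$

*Step 3: the rounds do not distinguish the models.* For now, answer every statistical query $H$ by $\mathbb E_{P_0}H$. In hybrid $j$, draw the first $j$ contexts from $P_v$ and the rest from $P_0$. To compare hybrids $j-1$ and $j$, let $\mathcal D$ be the full records of all rounds other than $j$. The pair $(v,\mathcal D)$ has the same law in both.

Split any event about the output according to the action $a$ played in round $j$. The part with action $a$ is determined by the learner's randomness and $(\mathcal D,\phi_1,\phi_2,Y_a)$, where the last three entries belong to round $j$. Given $\mathcal D$, the densities of $(\phi_1,\phi_2,Y_a)$ with respect to $\mathbb Q$ in the two hybrids differ by
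$$\Delta_a=\mathbb E_{v\mid\mathcal D}\big[\ell_v(\phi_a,Y_a)\,\psi_v(\phi_1)\psi_v(\phi_2)\big].$$

Let $v'$ be a conditionally independent draw from the posterior of $v$ given $\mathcal D$. Expanding $\Delta_a^2$ and integrating over $\mathbb Q$ gives one factor for each action. The factor for action $a$ is at most $2$ in absolute value, by Cauchy–Schwarz. The other factor is bounded by (6). Therefore, for large $d$,
$$\mathbb E_{\mathcal D}\mathbb E_{\mathbb Q}\Delta_a^2\le2\,\mathbb E|\langle v,v'\rangle|^{k+1}\le2\big(\beta^{k+1}+4^M\sqrt{p_0}\big)\le4\beta^{k+1}.$$
The middle step applies (7) to $B=\{u:|\langle u,v'\rangle|>\beta\}$.

Each action thus contributes at most $\beta^{(k+1)/2}$ to the total variation distance between consecutive hybrids. Summing over actions and rounds, the outputs in the two models are at distance at most
$$2M\beta^{(k+1)/2}\le2Md^{-2}=o(1).$$

*Step 4: the query answers are valid.* They are exact in the null model. For a fixed query $H$, let
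$$B_\pm=\big\{v:\pm(\mathbb E_{P_v}H-\mathbb E_{P_0}H)>2\beta^{k+1}\big\}.$$
Suppose $B_+$ has measure $p>0$, and let $v,v'$ be independent and uniform on $B_+$. By Cauchy–Schwarz and (6),
$$4\beta^{2k+2}\le\mathbb E_{P_0}\big(\mathbb E_v\,\psi_v(\phi_1)\psi_v(\phi_2)\big)^2\le\mathbb E|\langle v,v'\rangle|^{2k+2}\le\beta^{2k+2}+p_0/p.$$
The same argument applies to $B_-$. Hence $B_+\cup B_-$ has measure at most $p_0\beta^{-2k-2}$.

With the answers of Step 3, each query is determined by the full records and the learner's randomness. By (7) and a union bound, the probability that some answer is invalid in the planted model is at most
$$e^M4^M\sqrt{p_0}\,\beta^{-k-1}=o(1).$$
Now consider the valid oracle that returns $\mathbb E_{P_0}H$ whenever the tolerance allows it, and the exact expectation otherwise. With probability $1-o(1)$, it produces the same run as in Step 3. The outputs in the two models are therefore at distance $o(1)$, and the learner cannot succeed with probability $2/3$ in both. ∎
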